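# NEST: The Optimal Query Exponent for Correcting a Process Reward Model with Bounded Advantage Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-guided decoding inherits the errors of its process reward model (PRM). For a PRM within $\varepsilon$ of the KL-regularized advantage, the analysis of SPECS leaves a KL error of order $\beta H\varepsilon$, where $H$ is the number of blocks and $\beta$ the inverse temperature. We determine how far this term can be reduced by any algorithm that knows the language models and the PRM and makes $N$ queries to the exact outcome reward. Let $T=H\beta^2\varepsilon^2$. For bounded $\beta\varepsilon$ and $T\ge2$, we find the minimax KL error, over all finite block alphabets, to within $O(T^{5/6})$. As $\beta\varepsilon\to0$ and $T\to\infty$, it equals $\big(T/2-\sqrt{2T\log(N+1)}\big)_++o(T)$. In the same limit, sampling the optimal policy to a fixed small total variation error takes $e^{(1+o(1))T/8}$ queries. Methods that score one batch of responses and return one of them need at least $e^{(1-o(1))T/2}$. The upper bounds come from NEST, a tree search based on successive halving.

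## 1 Introduction

SPECS (Cemri et al., 2025) builds a response block by block. It draws $n$ candidate blocks from a draft or target model and selects one using a PRM. Its goal is the KL-regularized optimum
$$\pi^\star(y)\propto\pi_{\rm target}(y)\,e^{\beta r(y)},$$
where $r$ is the outcome reward. If the PRM is uniformly within $\varepsilon$ of the ideal advantage function, Theorem 5 of that paper gives
$$D_{\rm KL}(\pi_{\rm SPECS}\|\pi^\star)\le\widetilde O_n\Big(HC_{\rm block}^2\,e^{2\beta R}n^{-3/2}+\beta H\varepsilon\Big).\tag{1}$$
Here $R$ is the range of the PRM, and $C_{\rm block}$ bounds the ratio between the largest and smallest values of $\pi_{\rm target}/\pi_{\rm draft}$ over next blocks.

A wider beam shrinks only the first term. The natural remedy for the second is to check complete responses with the true reward, which raises the question:

> *How much of a PRM's error can be removed with $N$ evaluations of the outcome reward?*

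Write $\eta=\beta\varepsilon$ and $T=H\eta^2$. We assume that $\eta$ is bounded and $T\ge2$, treat the models and the PRM as known, and take the worst case over finite block alphabets. Our contributions are the following.

1. **A lower bound for all algorithms.** An elementary argument replaces $\beta H\varepsilon$ in (1) by $T$ (Proposition 1). We show that, as $T\to\infty$, no algorithm with $e^{o(T)}$ outcome queries improves even the leading constant of the worst-case error of infinite-width SPECS.
2. **A matching algorithm at every budget.** NEST (NESted halving on Trees) meets our lower bound to within $O(T^{5/6})$, which gives the whole tradeoff between queries and KL error (Theorem 1).
3. **The exponent of accurate sampling.** As $T\to\infty$, reaching a fixed total variation error $\delta\le1/2$ takes $\cosh(\eta/2)^{(1+o(1))H}$ queries (Theorem 2). Selecting from one batch of responses needs an exponent at least twice as large, and four times as large as $\eta\to0$ (Theorem 3).

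Appendix A compares these results with earlier work.

## 2 Nested halving with outcome rewards

We fix a prompt and omit it from the notation. For a prefix $v$ and a next block $a$, define the value and the advantage by
$$V(v)=\tfrac1\beta\log\mathbb E_{\pi_{\rm target}}\big[e^{\beta r(Y)}\mid v\big],\qquad A(a|v)=V(va)-V(v).$$
A PRM $\hat r$ is an estimate of $A$. As its beam widens, SPECS converges to the policy
$$P(a|v)=\pi_{\rm target}(a|v)\,e^{\beta\hat r(a|v)}/z(v),$$
where $z(v)$ normalizes. We call
$$W(y)=\frac{\pi_{\rm target}(y)e^{\beta r(y)}}{P(y)},\qquad M(v)=\mathbb E_P[W(Y)\mid v]$$
the *weight* of a response and the *mass* of a prefix. With $M_0=M(\emptyset)$, we have $\pi^\star=PW/M_0$. One outcome query reveals one weight.

Group the blocks into *epochs* of length $\ell$, and put $\Delta=\ell\eta^2$. A *child* of $v$ is a continuation by one epoch, drawn from $P$. Two observations guide the design. Lemmas 3 and 5 make them precise.

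**Observation 1** (*Preserving mass is cheap*). For small $\eta$, importance sampling across one epoch can require about $e^{\Delta/2}$ children. About $e^{\Delta/8}$ children already contain one whose mass is comparable to the parent's.

To use this child, we must identify it from unreliable estimates of the masses.

**Observation 2** (*A mistaken elimination still finds mass*). Suppose $s$ children share a budget equally, and the fraction of a child's mass that we are guaranteed to find is proportional to its share. If the best child ranks in the bottom half, then each of $s/2$ others has shown at least as much mass. Together they supply half of what the best child would guarantee with the entire budget.

### 2.1 The NEST algorithm

NEST returns a response $Y$ and a number $Z>0$ that measures the mass it found. Its hyperparameters are the epoch length $\ell$, powers of two $k_0$ and $\Lambda$, and a repetition count $\rho$. They are set in Appendix B.2. The top-level call is $\mathrm{NEST}(\emptyset,m,\Lambda)$, where $m$ is the number of epochs.

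**Algorithm 1: NEST$(v,j,b)$**

*Input:* a prefix $v$ with $j$ epochs remaining, and a budget $b\in\{1,2,4,\dots,\Lambda\}$.

1. If $j=0$, query $r(v)$ and return $(v,W(v))$.
2. Set $B=\min(bk_0,\Lambda)$.
3. For each $k\in\{1,2,4,\dots,B\}$, run $\mathrm{Halve}(v,j,B,k)$ independently $\rho$ times. Pool the records.
4. Let $Z$ be the sum of the recorded scores. Draw a recorded response $Y$ with probability proportional to its score, and return $(Y,Z)$.

### 2.2 Candidate elimination: Halve

**Algorithm 2: Halve$(v,j,B,k)$**

1. Draw $k$ independent children of $v$.
2. For $s=k,k/2,\dots,1$:
   - For each of the $s$ remaining children $w$, run $(Y',Z')\leftarrow\mathrm{NEST}(w,j-1,B/s)$ with fresh randomness. Record $Y'$ with score $Z'/k$.
   - If $s>1$, keep the $s/2$ children with the largest $Z'$ in this round.

This schedule is successive halving (Karnin et al., 2013). Running it at every dyadic width is the device of Hyperband (L. Li et al., 2018).

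## 3 A Theoretical Perspective on NEST

### 3.1 The error without outcome queries

**Notation.** Responses consist of $H$ blocks from a finite alphabet. We fix an arbitrary constant $\eta_0$ and assume $0<\eta\le\eta_0$ and $T\ge2$ throughout. Constants in $O(\cdot)$ depend only on $\eta_0$.

**Assumption 1** (Cemri et al., 2025). $\|\hat r-A\|_\infty\le\varepsilon$.

**Proposition 1.** *Under Assumption 1, every policy $\pi$ satisfies*
$$\sqrt{D_{\rm KL}(\pi\|\pi^\star)}\le\sqrt{D_{\rm KL}(\pi\|P)}+\sqrt{T/2}.$$

The first term of (1) is the bound of Cemri et al. on $D_{\rm KL}(\pi_{\rm SPECS}\|P)$. The second term can therefore be replaced by $T$.

### 3.2 Theoretical guarantees and lower bounds

**Definition 1** (Minimax error). An *instance* consists of a finite block alphabet, draft and target models, a real-valued reward $r$, and a PRM satisfying Assumption 1. An algorithm knows everything except $r$. It queries $r$ on at most $N$ adaptively chosen responses and outputs any response. Let $\mathcal R(N)$ be the infimum over randomized algorithms of the supremum over instances of $D_{\rm KL}(\pi\|\pi^\star)$, where $\pi$ is the law of the output.

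**Definition 2** (Tradeoff curve). Let $F(z)=\log(1+e^z)$. For $\theta\in[0,1]$ and $x\ge0$, set
$$\kappa_\theta=\sup_{z\in\mathbb R}\big[(1-\theta)F(z)+\theta F(z+2\eta)-F(z+2\theta\eta)\big],\qquad \Phi(x)=\sup_{0<\theta\le1}\frac{(H\kappa_\theta-x)_+}{\theta}.$$

**Theorem 1.** *For $\eta\le\eta_0$, $T\ge2$ and every $N\ge0$,*
$$\mathcal R(N)=\Phi\big(\log(N+1)\big)+O(T^{5/6}).$$
*In particular,*
$$\mathcal R(N)=\Big(\frac T2-\sqrt{2T\log(N+1)}\Big)_++O\big(T^{5/6}+\eta^2T\big).$$

The policy $P$ has error at most $\Phi(0)=\Theta(T)$, and $\Phi(x)\ge\Phi(0)-\sqrt{2Tx}$ (Appendix B.1). So infinite-width SPECS is asymptotically minimax whenever $\log(N+1)=o(T)$. The curve reaches zero at $x=H\log\cosh(\eta/2)$, and this is where accurate sampling becomes possible.

**Theorem 2.** *Let $\eta\le\eta_0$, $T\ge2$ and $0<\delta\le1/2$. In the model of Definition 1, some algorithm has total variation error at most $\delta$ on every instance with*
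$$N\le\cosh(\eta/2)^H\,e^{O(T^{2/3})}\,\delta^{-4}.$$
*Every algorithm with this guarantee has $N+1\ge\frac1{10}\cosh(\eta/2)^H$.*

Call an algorithm *one-batch* if it chooses $N$ responses before seeing any outcome reward and returns one of them. This class includes soft best-of-$N$, rejection sampling with $N$ proposals, and every beam search or particle filter that consults the outcome reward only at the end.

**Theorem 3.** *A one-batch algorithm with total variation error at most $1/2$ on every instance has*
$$N\ge\tfrac14\exp\big(H\eta\tanh(\eta/2)-2\sqrt T\big).$$

The ratio $\eta\tanh(\eta/2)/\log\cosh(\eta/2)$ is at least $2$ by convexity of $\log\cosh$, and it tends to $4$ as $\eta\to0$.

For example, let $\beta\varepsilon=c\sqrt{\log H/H}$, with $c$ and $\delta$ fixed. The optimal number of queries is $H^{c^2/8+o(1)}$, while one-batch algorithms need $H^{c^2/2-o(1)}$.

Appendix B proves the upper bounds and Appendix C the lower bounds.

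## 4 Conclusion

For bounded $\beta\varepsilon$, the misspecification term of SPECS has worst-case order $H\beta^2\varepsilon^2$. Removing a constant fraction of it takes exponentially many outcome queries in that quantity. We identified the exponent at every error level and showed that adaptive search attains it.

The results are worst-case, and we report no experiments. The hard instances use large block alphabets and outcome rewards whose range grows with $H$. We have not optimized the lower-order terms. A call to NEST uses $\exp(O(T^{1/3}\log T))$ sequential rounds of queries, and we leave open how many rounds the optimal exponent requires.

## Appendix A: Related work

**Imperfect process rewards.** The closest results use other error models. Rohatgi et al. (2025) adapt the walk of Sinclair and Jerrum (1989) to tolerate multiplicative errors in exponentiated values. Assumption 1 allows those errors to reach $e^{H\eta}$ when values are formed by summing the PRM. Zhu and Lu (2026) obtain polynomial cost from a Bellman error of order $1/H$. That condition concerns the self-consistency of an estimate, whereas Assumption 1 constrains the increments of the true value. Golowich et al. (2026) analyze PRM-guided particle filters, and Y. Li et al. (2026) prove regret floors for imperfect process feedback.

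**Selection from independent proposals.** The cost of importance sampling is governed by the KL divergence of the target from the proposal (Chatterjee and Diaconis, 2018). Block and Polyanskiy (2023), Shin et al. (2026) and Kurennoy et al. (2026) give optimality results for selecting from independent proposals. Applied to complete responses, their rules fall under Theorem 3. Theorem 2 gains by branching from the prefixes of responses it has already scored.

**Quadratic stability.** The one-step quadratic bound behind Proposition 1 is familiar from the exponential mechanism (Cesar and Rogers, 2021). Liu et al. (2026) prove a related bound for proxy rewards.

**Borrowed tools.** Cazenave (2015) applied successive halving recursively to game trees. Passing weighted samples up a recursion, and bounding KL error by an expected log weight, come from sequential Monte Carlo (Naesseth et al., 2015, 2018). Turning crude mass estimates into accurate samples follows the principle of Sinclair and Jerrum. Lemma 3(a) is the classical Cramér–Chernoff change of measure. To our knowledge, the invariant in Lemma 5 and the matching bounds in Theorems 1 and 2 are new.

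## Appendix B: Theoretical guarantees for NEST

### B.1 Warm-up: a single block

Fix a prefix $v$, draw $a\sim P(\cdot|v)$, and let
$$\xi=\frac{M(va)}{M(v)}=z(v)\,e^{\beta(A-\hat r)(a|v)},\qquad\psi(\theta)=\log\mathbb E\,\xi^\theta.$$
Then $\mathbb E\xi=1$, and by Assumption 1, $\log\xi$ lies in an interval of length $2\eta$. Its variance under any law is at most $\eta^2$. Hence $\psi(0)=\psi(1)=0$ and $0\le\psi''\le\eta^2$, which gives
$$\psi(\theta)\le\theta(\theta-1)\eta^2/2\qquad\text{for }\theta\notin(0,1).\tag{2}$$

**Proof of Proposition 1.** Let $L=\log(M_0/W)$ and $D=D_{\rm KL}(\pi\|P)$, so that $D_{\rm KL}(\pi\|\pi^\star)=D+\mathbb E_\pi L$. Applying (2) at each block gives $\mathbb E_Pe^{sL}\le e^{s(s+1)T/2}$ for $s>0$. The Donsker–Varadhan inequality then gives $\mathbb E_\pi L\le D/s+(s+1)T/2$. Optimizing over $s$ proves the claim. ∎

Write $\Gamma=\log\cosh(\eta/2)$, and note that $\Gamma\le\eta^2/8$.

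**Lemma 1.** *For $\theta\in[0,1]$, we have $\psi(\theta)\ge-\kappa_\theta$ and $\kappa_\theta\le\kappa_{1/2}=\Gamma$. Moreover,*
$$\frac{\theta(1-\theta)\eta^2}{2\cosh^2(\eta/2)}\le\kappa_\theta\le\frac{\theta(1-\theta)\eta^2}{2}.\tag{3}$$

*Proof.* Suppose $\xi\in[d,de^{2\eta}]$. By concavity, $\mathbb E\xi^\theta$ is at least its value under the mean-one law on the two endpoints. If that law gives the upper endpoint probability $e^z/(1+e^z)$, then its value of $-\log\mathbb E\xi^\theta$ is the bracket in Definition 2. This proves the first claim.

The bracket equals $\int GF''$, where $G$ is a tent function on $[z,z+2\eta]$ of height $2\eta\theta(1-\theta)$, and $F''(t)=1/(4\cosh^2(t/2))$. Since $\int G=2\eta^2\theta(1-\theta)$, we obtain (3), taking $z=-\eta$ for the lower bound.

Each superlevel set of $G$ is an interval no longer than the corresponding set for $\theta=1/2$. As $F''$ is even and decreasing on $[0,\infty)$, its integral over an interval of given length is largest when the interval is centered. So the bracket is largest at $\theta=1/2$ and $z=-\eta$, where it equals $\Gamma$. ∎

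In particular, $\Phi(H\Gamma)=0$ and $\Phi(0)=\Theta(T)$. Also $-\psi'(0)\le\sup_\theta\kappa_\theta/\theta$, so the chain rule gives
$$D_{\rm KL}(P\|\pi^\star)\le\Phi(0)\le T/2.$$

**Lemma 2.** *For $x,D\ge0$,*
$$\Phi(x)\le\Phi(x+D)+\sqrt{2TD},\qquad\big|\Phi(x)-(T/2-\sqrt{2Tx})_+\big|\le\eta^2T/8.$$

*Proof.* For each two-point law above, $\psi(\theta)/\theta=\int_0^1\psi'(t\theta)\,dt$ has derivative at most $\eta^2/2$. Thus, for $h>0$ with $\theta+h\le1$, we have $\kappa_\theta/\theta\le\kappa_{\theta+h}/(\theta+h)+h\eta^2/2$. It follows that
$$\frac{H\kappa_\theta-x}{\theta}\le\Phi(x+D)+\frac Dh+\frac{hT}2.$$
If $\theta+h>1$, the left side is at most $hT/2$ by (3). Taking $h=\sqrt{2D/T}$ gives the first claim.

By (3), $H\kappa_\theta/\theta$ is within $\eta^2T/8$ of $(1-\theta)T/2$. The second claim follows because $\sup_\theta\big((1-\theta)T/2-x/\theta\big)_+=(T/2-\sqrt{2Tx})_+$. ∎

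### B.2 A single epoch

Fix a query rate $\gamma\in[0,\Gamma]$ and put $\phi=\Phi(H\gamma)/H\le\eta^2/2$. Choose
$$\ell=\lceil T^{2/3}/\eta^2\rceil,\qquad\Delta=\ell\eta^2,\qquad m=\lceil H/\ell\rceil,$$
and pad the last epoch with deterministic blocks. Let $k_0$ and $\Lambda$ be the least powers of two with $k_0\ge2e^{\ell\gamma+2\sqrt\Delta}$ and $\Lambda\ge4e^\Delta$. Finally, set
$$J=1+\log_2\Lambda,\quad\delta_0=\frac1{8JT},\quad\rho=\lceil\log_2(1/\delta_0)\rceil,\quad K=\rho J^2,\quad\alpha=\frac{e^{-\ell\phi-2\sqrt\Delta}}{2J}.$$

**Lemma 3.** *Let $w$ be a child of $v$, and let $X=M(w)/M(v)$.*

*(a) $\Pr(X\ge\alpha)\ge1/k_0$.*

*(b) There is a power of two $k\le\Lambda$, depending on $v$, with $\Pr(X\ge\alpha k)\ge1/k$.*

*Proof.* (a) At each prefix within the epoch, tilt the next-block law to $Q\propto P\xi^\theta$. Its divergence from $P$ is $\theta\psi'(\theta)-\psi(\theta)$.

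If this is at most $\gamma$ at $\theta=1$, take $\theta=1$. Then $\mathbb E_Q\log\xi=\psi'(1)\ge0$. Otherwise choose $\theta\in[0,1)$ so that the divergence equals $\gamma$. By Lemma 1,
$$\mathbb E_Q\log\xi=\psi'(\theta)=\frac{\gamma+\psi(\theta)}\theta\ge\frac{\gamma-\kappa_\theta}\theta\ge-\phi,$$
where the case $\gamma=\theta=0$ is read as a limit.

Let $Q$ also denote the resulting law of the epoch. Under $Q$, both $\log X$ and $\log(Q/P)$ are sums of $\ell$ terms with conditional variances at most $\eta^2$. Their conditional means are at least $-\phi$ and at most $\gamma$, respectively. Chebyshev's inequality for the two martingale parts shows that the event
$$\log X\ge-\ell\phi-2\sqrt\Delta,\qquad\log(Q/P)\le\ell\gamma+2\sqrt\Delta$$
has $Q$-probability at least $1/2$. Its $P$-probability is therefore at least $\frac12e^{-\ell\gamma-2\sqrt\Delta}\ge1/k_0$.

(b) We have $\mathbb EX=1$, and $\mathbb EX^2\le e^\Delta$ by (2). Let $q(t)=\sup\{x:\Pr(X\ge x)\ge t\}$. Cauchy–Schwarz gives $\int_0^{1/\Lambda}q\le\sqrt{e^\Delta/\Lambda}\le1/2$. Hence
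$$\sum_{k=2,4,\dots,\Lambda}\frac{q(1/k)}k\ge\int_{1/\Lambda}^1q\ge\frac12.$$
The sum has fewer than $J$ terms, so one of them is at least $1/(2J)\ge\alpha$. ∎

### B.3 From one epoch to the full response

The next two lemmas show that NEST cannot overstate the mass by much, and that it finds an amount proportional to its budget.

**Lemma 4** (Cost and soundness). *The call $\mathrm{NEST}(v,j,b)$ makes at most $b(Kk_0)^j$ queries, in at most $J^j$ rounds. For every $f\ge0$, its output satisfies*
$$\mathbb E[Zf(Y)]\le K^j\,\mathbb E_P[Wf\mid v].$$

*Proof.* All claims hold at $j=0$, and we proceed by induction. There are at most $\rho J$ runs of Halve. They can run in parallel, and each has at most $J$ halving rounds. So there are at most $K$ halving rounds in total. A round with $s$ children makes at most $s(B/s)(Kk_0)^{j-1}$ queries, and $B\le bk_0$. This gives the two counts.

By step 4 of Algorithm 1, $\mathbb E[Zf(Y)]$ is the expected sum of $Z'f(Y')/k$ over all records. Fix a round and one of the $k$ initial children $w$. Whether $w$ takes part is decided before its call in that round. Its expected contribution is therefore at most
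$$\frac{K^{j-1}}k\,\mathbb E_w\mathbb E_P[Wf\mid w]=\frac{K^{j-1}}k\,\mathbb E_P[Wf\mid v].$$
Summing over the $k$ children and at most $K$ rounds finishes the proof. ∎

**Lemma 5** (Mass found is proportional to budget). *For every $v$, $j$ and $b\in\{1,2,4,\dots,\Lambda\}$, with probability at least $1-\delta_0$,*
$$Z\ge\Big(\frac\alpha2\Big)^j\,\frac b\Lambda\,M(v).\tag{4}$$

*Proof.* For $j=0$, we have $Z=M(v)$. Let $j\ge1$. There is a power of two $k\le B$ such that
$$\Pr\big(X\ge\alpha kb/B\big)\ge1/k.$$
Indeed, if $B=bk_0$, take $k=k_0$ and use Lemma 3(a). If $B=\Lambda$, use Lemma 3(b) and $b\le\Lambda$.

Consider one run of Halve with this $k$, and let $w^*$ be its child of largest mass. With probability at least $1-1/e$,
$$M(w^*)\ge\frac{\alpha kb}B\,M(v).$$
At most $J$ calls are made on $w^*$. By induction, each violates (4) with conditional probability at most $\delta_0$. So with probability at least $1-1/e-J\delta_0\ge1/2$, the bound on $M(w^*)$ holds and all these calls satisfy (4).

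On this event, consider the last round in which $w^*$ takes part, and let $s$ be its number of children. If $s>1$, each of the $s/2$ survivors has an estimate at least that of $w^*$. If $s=1$, we use the estimate of $w^*$ itself. In either case, the scores of this round sum to at least
$$\frac1k\cdot\frac s2\cdot\Big(\frac\alpha2\Big)^{j-1}\frac{B/s}\Lambda\,M(w^*)\ \ge\ \Big(\frac\alpha2\Big)^j\frac b\Lambda\,M(v).$$
All scores are positive, so one successful run suffices. The $\rho$ independent runs all fail with probability at most $2^{-\rho}\le\delta_0$. ∎

Our parameters satisfy $\Delta=O(T^{2/3})$, $m=O(T^{1/3})$, $\log K=O(\log T)$ and $m\ell\le H+\ell$. Also $\ell\gamma\le\Delta$ and $\ell\phi\le\Delta$. Therefore
$$\log\big(\Lambda(Kk_0)^m\big)\le H\gamma+O(T^{2/3}),\qquad m\log(2K/\alpha)\le\Phi(H\gamma)+O(T^{2/3}).\tag{5}$$

**Proof of the upper bound in Theorem 1.** Let $(Y,Z)$ be the top-level output and $\pi$ the law of $Y$. Lemma 4 with $f=\mathbf 1_{\{y\}}$ gives
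$$\pi(y)\,\mathbb E[Z\mid Y=y]\le K^mM_0\,\pi^\star(y).$$
By Jensen's inequality,
$$D_{\rm KL}(\pi\|\pi^\star)\le m\log K+\mathbb E\log(M_0/Z).$$

On the event (4), we have $\log(M_0/Z)\le m\log(2/\alpha)$. To handle its complement, follow the first run with $k=1$ at every level. This shows that $Z\ge W(Y^\circ)$ for a response $Y^\circ\sim P$.

The variable $\log(M_0/W(Y^\circ))$ is the sum of a predictable part in $[0,T/2]$ and a martingale of variance at most $T$. By Cauchy–Schwarz, the complement of (4) contributes at most $\sqrt{\delta_0}\,(T/2+\sqrt T)=O(\sqrt T)$. With (5), we obtain
$$D_{\rm KL}(\pi\|\pi^\star)\le\Phi(H\gamma)+O(T^{2/3}),$$
using at most $\frac12e^{H\gamma+D}$ queries, where $D=O(T^{2/3})$ does not depend on $\gamma$.

Let $x=\log(N+1)$. If $x\ge D$, take $\gamma=\min\{\Gamma,(x-D)/H\}$, which respects the budget. Otherwise output a sample from $P$. In both cases the error is at most $\Phi((x-D)_+)+O(T^{2/3})$. By Lemma 2, this is at most $\Phi(x)+O(T^{5/6})$. ∎

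### B.4 Accurate sampling: proof of the upper bound in Theorem 2

Take $\gamma=\Gamma$, so that $\phi=0$, and put $\lambda=8(2K/\alpha)^m=e^{O(T^{2/3})}$. By Lemmas 4 and 5 and Markov's inequality, $\mathrm{NEST}(v,j,\Lambda)$ returns $Z\in[M(v)/\lambda,\lambda M(v)]$ with probability at least $3/4$.

Let $n=\lceil\lambda^2e^\Delta(4m/\delta)^3\rceil$, and let $\widehat M(v)$ be the median of $O(\log(nm/\delta))$ independent values of $Z$. By Hoeffding's inequality, it leaves that interval with probability at most $\delta/(4nm)$.

We run a particle filter over the $m$ epochs, starting from the root with weight $1$. Given particles $v$ with weights $\omega_v$, compute their estimates and set $S=\sum_v\omega_v\widehat M(v)$. Generate $n$ new particles independently as follows. Pick a parent $v$ with probability $\omega_v\widehat M(v)/S$, draw a child, and give it weight $S/(n\widehat M(v))$. After the last epoch, output a particle $Y=y$ with probability proportional to $\omega_yW(y)$.

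Let $U_i=\sum_v\omega_vM(v)$ after $i$ epochs. Whatever the estimates are, $\sum_v\omega_v\mathbb E_P[Wf\mid v]$ is a martingale in $i$. Hence $\mathbb E[U_mf(Y)]=M_0\,\mathbb E_{\pi^\star}f$. Taking $f$ to be an indicator gives
$$D_{\rm TV}(\pi,\pi^\star)\le\mathbb E\,(1-U_m/M_0)_+.\tag{6}$$

Suppose all current estimates lie in their intervals. Since $\mathbb EX^2\le e^\Delta$, the conditional variance of $U_{i+1}$ is at most
$$\frac{Se^\Delta}n\sum_v\frac{\omega_vM(v)^2}{\widehat M(v)}\le\frac{\lambda^2e^\Delta}n\,U_i^2.$$
By Chebyshev's inequality, $U_{i+1}<(1-\frac\delta{4m})U_i$ has conditional probability at most $\delta/(4m)$.

A union bound over estimates and epochs gives $U_m\ge(1-\delta/4)M_0$ with probability at least $1-\delta/2$. So (6) is at most $3\delta/4$. We make $O(nm\log(nm/\delta))$ calls to NEST and $n$ final queries, and (5) gives the stated total. ∎

## Appendix C: Lower bounds

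### C.1 An instance with a flat floor

In the hard instance, the mass moves like a multiplicative random walk until it reaches $1$, and then stays there. Almost every response has the same reward, although those responses carry little of $\pi^\star$.

**Lemma 6.** *Let $\theta\in(0,1)$ and $g,\iota>0$. For every algorithm with $N$ queries, there are an instance and a set $E$ of responses such that*
$$\pi^\star(E)\le e^{-g},\qquad\pi(E)\ge1-(N+1)e^{\theta g-H\kappa_\theta}-\iota.$$

*Proof.* Choose rationals $0<d<1<u$ with $u/d\le e^{2\eta}$, and a rational $M_0\ge e^g$. Set
$$p=\frac{1-d}{u-d},\qquad e^{-\kappa}=pu^\theta+(1-p)d^\theta.$$
By the proof of Lemma 1 and continuity, we can make $\kappa$ arbitrarily close to $\kappa_\theta$ and $M_0$ arbitrarily close to $e^g$.

*The walk.* Define a Markov chain $(M_t)$ started at $M_0$, with state $1$ absorbing. From a state $x>1$, it moves to $ux$ or to $\max(dx,1)$, with probabilities that preserve the mean.

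If $dx>1$, the upward probability is $p$. Otherwise it is $(1-1/x)/(u-1/x)\le p$, and the downward move is absorbed. In both cases,
$$\mathbb E\big[M_{t+1}^\theta\mathbf 1\{M_{t+1}>1\}\mid M_t=x\big]\le e^{-\kappa}x^\theta.$$
Iterating gives
$$\Pr(M_H>1)\le M_0^\theta e^{-H\kappa}.\tag{7}$$

*The instance.* Only finitely many transition probabilities occur in $H$ steps, and all are rational. Let the alphabet size be a common denominator, and let both language models be uniform.

Give the root the state $M_0$. At each unabsorbed prefix, independently choose a uniformly random set of next blocks, of the required size, to make the upward move. The other blocks make the downward move. This assigns a state $M(v)$ to every prefix. Along any fixed response, the states have the law of the chain.

Set $r(y)=\beta^{-1}\log M(y)$. Each state is the average of its successors, so $V=\beta^{-1}\log M$ and $\beta A\in[\log d,\log u]$. The constant PRM $\hat r=\log(du)/(2\beta)$ therefore satisfies Assumption 1 for every choice of the random sets.

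Let $E=\{y:r(y)=0\}$. Then $\pi^\star(E)=\pi_{\rm target}(E)/M_0\le e^{-g}$.

*The algorithm.* Fix its random seed and answer every query with $0$. Its queries and output form a list of at most $N+1$ responses, which does not depend on the random sets. By (7), the whole list lies in $E$ with probability at least $1-(N+1)M_0^\theta e^{-H\kappa}$.

On this event, the true run coincides with the simulated run and outputs a member of $E$. Averaging over the seed shows that some choice of the sets gives the stated bound. ∎

### C.2 Proofs of the lower bounds in Theorems 1 and 2

Let $x=\log(N+1)$, and take any $\theta$ for which $g=(H\kappa_\theta-x-\log T)/\theta$ is positive. By (3), $g\le T/2$. Data processing gives
$$D_{\rm KL}(\pi\|\pi^\star)\ge\pi(E)\log\frac1{\pi^\star(E)}-\log2.$$
Letting $\iota\to0$ in Lemma 6, we obtain $\mathcal R(N)\ge(1-1/T)g-\log2\ge g-2$. Optimizing over $\theta$ and applying Lemma 2 yields
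$$\mathcal R(N)\ge\Phi(x+\log T)-2\ge\Phi(x)-\sqrt{2T\log T}-2.$$
If no such $\theta$ exists, then $\Phi(x+\log T)=0$ and the same bound holds. This proves the first statement of Theorem 1. The second follows from Lemma 2.

For Theorem 2, take $\theta=1/2$ and $g=\log16$. By Lemma 6, the worst-case total variation error is at least
$$\tfrac{15}{16}-4(N+1)\cosh(\eta/2)^{-H}.$$
If this is at most $1/2$, then $N+1\ge\frac7{64}\cosh(\eta/2)^H\ge\frac1{10}\cosh(\eta/2)^H$. ∎

### C.3 Proof of Theorem 3

Use the construction of Lemma 6 without absorption, with $M_0=1$, $u=e^\eta$ and $d=e^{-\eta}$. We may assume that $e^\eta$ is rational, by approximating $\eta$ from below.

Under $\pi^\star$, the moves are independent, and each is upward with probability $e^\eta/(1+e^\eta)$. Thus $\log M(Y)$ has mean $\mu=H\eta\tanh(\eta/2)$ and variance at most $T$. By Chebyshev's inequality, the set
$$E'=\{y:\log M(y)\ge\mu-2\sqrt T\}$$
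has $\pi^\star(E')\ge3/4$ for every choice of the random sets.

A fixed response has $\mathbb EM(y)=1$ over those sets, so it lies in $E'$ with probability at most $e^{-\mu+2\sqrt T}$. The batch is chosen independently of the sets. Hence the average of $\pi(E')$ is at most $Ne^{-\mu+2\sqrt T}$. Total variation error at most $1/2$ forces $\pi(E')\ge1/4$ on every instance, which gives the bound. ∎
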